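# Conflict-Avoiding Bandits Are Exponentially Slow in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CA-UCB algorithm of Liu, Ruan, Mania and Jordan, each player repeatedly attempts the best-looking arm that would have accepted him in the previous round. Its regret guarantee is exponential in the number of players $N$. This factor was attributed to the analysis, and random preferences were suggested as a way to remove it. We show that the factor is real and that random preferences do not remove its cause. In almost every balanced market, even when preferences are known, the underlying best-response dynamics leave a constant fraction of the players unmatched in each of the first $e^{\Omega(N)}$ rounds. This also happens after an arbitrarily small constant fraction of a stable matching is disturbed. In contrast, the dynamics stabilize in $O(\log^2N)$ rounds when arms outnumber players by a large constant factor. We then construct markets with inverse-polynomial gaps in which unmodified CA-UCB has linear regret at exponentially large horizons.

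## 1 Introduction

Decentralized learning in matching markets rests on a question that predates it: *if each participant keeps applying to the best partner who would accept him, does a large market settle down in reasonable time?*

Liu et al. (2021) built on these dynamics the first decentralized bandit algorithm with polylogarithmic stable regret under arbitrary preferences. Their bound is $O(\log^2T/\Delta^2)$ for horizon $T$ and minimum gap $\Delta$, multiplied by a factor exponential in the market size. That factor bounds the time the dynamics need when nobody makes a statistical mistake. From simulations of random markets with up to twenty players, they concluded that it was an artifact of their proof. They also asked whether random preferences allow better bounds.

Exponential lower bounds for related dynamics are known in specially constructed markets (Ackermann et al., 2011; Rudov, 2024). We prove one for typical markets, and use it to obtain one for the learning algorithm itself.

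**Theorem 1 (Informal main results).** *Fix any delay probability $\lambda\in(0,1)$, and consider $N$ players and $L$ arms.*

1. *In a uniformly random market with $N\le L\le(1+\eta)N$, for a constant $\eta>0$, the dynamics from a random start leave $\Omega(N)$ players unmatched in every round up to $e^{\Omega(N)}$ (Theorem 3).*
2. *If instead $L\ge CN$ for a large constant $C$, they stabilize in $O(\log^2N)$ rounds (Theorem 2).*
3. *For no $\alpha>0$ does CA-UCB have a regret bound of the form $\mathrm{poly}(N,L,1/\Delta,\mu_{\max})\,T^{1-\alpha}$, where $\mu_{\max}$ is the largest mean reward (Theorem 13).*

The first statement is the main one. Its difficulty is that the same dynamics, started from the empty matching, are deferred acceptance and converge quickly. There is therefore no drift away from stability that holds in all states. We show instead that a positive density of matched players who want to move regenerates itself.

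Sections 2 and 3 describe the model and the algorithm. Sections 4 and 5 treat markets with many spare arms and balanced markets. Section 6 treats CA-UCB without prior data. Sections 7 and 8 cover related work and open questions.

## 2 Problem Setting

There are $N$ players and $L\ge N$ arms. Player $i$ has distinct mean rewards $\mu_{ij}>0$, and $\mathrm{rk}_i(j)$ is the rank of arm $j$ in his order, with rank 1 best. Arm $j$ orders the players by distinct *priorities* $y_{ij}$, with higher values preferred.

A *state* $m$ assigns to each player the arm he attempts, or $\emptyset$. The attempter of highest priority *holds* the arm and receives a 1-sub-Gaussian reward. A player who holds no arm is *unmatched* and receives zero. An arm that nobody attempts is *vacant*, and $V(m)$ is the number of vacant arms. When $N=L$, this equals the number of unmatched players.

Arm $j$ is *blocked* for $i$ if a player of higher priority attempts it. Let $\mathrm{BR}_i(m)$ be $i$'s best unblocked arm. Player $i$ is *settled* if $m(i)=\mathrm{BR}_i(m)$. A holder who is not settled is *restless*; he belongs to a blocking pair. A state is a stable matching exactly when all players are settled.

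The pessimal stable regret $\underline R_i(T)$ is $T$ times the mean of $i$'s worst stable arm, minus his expected total reward over $T$ rounds.

In a *uniformly random market*, the rankings are independent uniform permutations and the $y_{ij}$ are independent and uniform on $[0,1]$. "With high probability" (whp) means with probability $1-o(1)$ as the market grows.

## 3 Algorithm: CA-UCB and Its Underlying Dynamics

In the first round of CA-UCB, each player attempts a uniformly random arm. In every later round each player tosses an independent coin. With probability $\lambda$ he is *asleep* and repeats his attempt. Otherwise he is *awake* and chooses, among the arms unblocked in the previous state, one that maximizes
$$\hat\mu+\sqrt{3\log t/(2k)}.$$
Here $k$ is his number of successful pulls of the arm and $\hat\mu$ is their mean. The index is infinite if $k=0$. Ties may be broken by any rule that does not look at the current coins. We write $\pi=\min(\lambda,1-\lambda)$.

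If the indices are correctly ordered, an awake player moves to $\mathrm{BR}_i$. We call the resulting chain $m_0,m_1,\dots$ the *CA dynamics*. Let $X_{ij}(t)$ indicate that $i$ attempts $j$ at time $t$, and let $B_{ij}(t)$ indicate that $j$ is blocked for $i$. Then
$$X_{ij}(t+1)=\begin{cases}O_{ij}(t)\,(1-B_{ij}(t))&\text{if $i$ is awake in round }t+1,\\ X_{ij}(t)&\text{otherwise,}\end{cases}\qquad O_{ij}(t)=\prod_{j'\succ_i j}B_{ij'}(t).\tag{1}$$
When $O_{ij}(t)=1$, we say that $i$ *offers* to $j$.

## 4 Markets with Many Spare Arms

We begin with the case in which randomness helps.

**Theorem 2.** *There is an absolute constant $C$ such that, in a uniformly random market with $L\ge CN$, the CA dynamics from a uniformly random start reach a stable matching within $O_\lambda(\log^2N)$ rounds whp.*

*Proof.* Give each player a list consisting of his initial arm and a prefix of his ranking, initially of length one. While the last arm of some prefix appears in another player's list, extend that prefix by one arm. Call a list entry a *repeat* if its arm appeared in an earlier entry of any list.

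At every stage, the number of entries is at most $2N$ plus twice the number of repeats. Each of the first $3N$ entries is a repeat with conditional probability at most $3N/(L-3N)$. So for large $C$ the procedure whp stops with at most $3N$ entries. By induction on time, the last arm of a prefix is never blocked for its owner, and players attempt only listed arms. Hence the components of the bipartite multigraph of entries evolve separately.

Consider a component with $k$ players, $M$ entries and $r$ repeats. It has $r\ge k-1$, with equality exactly for trees, and $M\le2k+2r\le4r+2$. For $M\le3N$, the expected number of such components is at most
$$\frac{N^k}{k!}\,4^M\Big(\frac{2M}{L}\Big)^r\le(4e)^{4r+2}\Big(\frac6C\Big)^r\cdot\begin{cases}N&r=k-1,\\1&r\ge k.\end{cases}$$
Thus whp all components have size $O(\log N)$, and the total size of the components with a cycle is bounded in probability.

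In (1), the pair $(i,j)$ depends only on its own past and on pairs $(i',j')$ with $j'\succeq_i j$ and $y_{i'j'}>y_{ij'}$. A chain of such dependencies either raises the priority at one arm or moves to another arm without backtracking. On a tree, these chains therefore have length $O(\log N)$. Once the pairs on which $(i,j)$ depends are constant, $X_{ij}$ becomes constant when $i$ next wakes. Whp every player wakes in each of $O(\log N)$ successive blocks of $O(\log N)$ rounds, so all trees stabilize.

Any fixed component stabilizes almost surely, by the two-phase path of Ackermann et al. (2011). First wake restless players one at a time; each move raises a player on his list. When none remain, wake unmatched players one at a time; each move improves an arm and makes nobody restless. There are finitely many types of component of each size, so the time taken by the components with a cycle is bounded in probability. ∎

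## 5 Balanced Markets

Now let $N=L=n$. In the *$\eta$-perturbed* dynamics, an adversary may change the attempts of up to $\eta n$ players in each round. The adversary knows the market and all coins tossed so far.

**Theorem 3 (Exponential instability).** *For all $\lambda\in(0,1)$ and $\rho\in(0,1]$ there are $b,c,\eta>0$ such that the following holds in a uniformly random market. Take the player-optimal stable matching and send each player, independently with probability $\rho$, to a uniformly random arm. Run any $\eta$-perturbed CA dynamics, allowing the adversary to act also at time $0$. Then whp, at every time $t\le e^{cn}$, at least $bn$ players are unmatched and at least $bn$ are restless.*

The case $\rho=1$ is the start used by CA-UCB. We may take $c\le1$ and $\eta\le b/2$. An adversary who keeps a fixed set of players at $\emptyset$ then gives the first part of Theorem 1.

The next corollary uses the market and rewards of the first experiment of Liu et al. (2021).

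**Corollary 4.** *In a uniformly random market, let $\mu_{ij}=n+1-\mathrm{rk}_i(j)$, with standard Gaussian noise. Give every player $24n$ free samples of every arm and run CA-UCB. Then whp over the market, $\frac1n\sum_i\underline R_i(T)\ge bnT/2$ for all $T\le e^{cn}$.*

**Proof sketch.** While few players are restless, the dynamics imitate deferred acceptance. They reach a calm state, in which nearly everyone holds an arm and prefers $R$ other arms, for a large constant $R$. In such a state a vacancy draws about $R$ players away from their arms, so vacancies ought to multiply.

The obstacle is that the surviving restless players may be far fewer than the players who are exceptions to calmness. Moreover, over exponentially many rounds we cannot treat the state as independent of the preferences. We therefore start from an arbitrary state and follow probabilities instead of counts. We show that most arms have a tiny but constant probability of falling vacant. We then show that a suitable conditional version of this probability doubles in every calm round. So calm cannot last.

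### 5.1 Typical markets

Let $G_K$ be the bipartite graph joining each player to his top $K$ arms. Let $G$ be $G_{\lceil\log^3n\rceil}$ together with one edge from each player to an independent uniform arm. This is the arm to which he may be sent in Theorem 3. A player is *off $G$* if he attempts an arm that is not his neighbor in $G$.

We also refer to deferred acceptance (DA), run in rounds. In each round every free player proposes to his next arm, and each arm keeps its best proposal so far. Proposals made in the first $\ell$ rounds are edges of $G_\ell$.

**Lemma 5.** *For fixed parameters, each of the following holds whp.*

- **(M1)** *For $\alpha>0$ there is $C(\alpha)$ such that $\sum_i\min_{j\in J}\mathrm{rk}_i(j)\le C(\alpha)n$ for every set $J$ of at least $\alpha n$ arms.*
- **(M2)** *Let $\alpha,\beta,\gamma\in(0,1]$ and $K\ge K_0(\alpha,\beta,\gamma)$. For every set $J$ of at least $\alpha n$ arms, all but $\beta n$ players $i$ have at least $\alpha\gamma K/2$ arms $j\in J$ with $\mathrm{rk}_i(j)\le K$ and $y_{ij}<\gamma$.*
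- **(M3)** *For every $x$, every set of $xn$ arms meets at most $2K\sqrt x\,n$ edges of $G_K$. At most $2K\gamma n$ edges of $G_K$ have priority below $\gamma$, and at most $2K\gamma n$ have priority above $1-\gamma$.*
- **(M4)** *$G$ has polylogarithmic maximum degree. For any fixed radius, the balls around all but $o(n)$ vertices are trees.*
- **(M5)** *For $\gamma>0$ there is $\ell(\gamma)$ such that all but $\gamma n$ arms receive a proposal of priority above $1-\gamma$ in the first $\ell(\gamma)$ rounds of DA.*

The proof is in Appendix A. We now fix a market, and a graph $G$, satisfying the finitely many instances of these properties used below, and we take $n$ large. Probabilities refer to the coins, and all estimates are uniform over states. An *overwhelming* probability is one of the form $1-e^{-\Omega(n)}$. By (M1),
$$V(m)\ge\alpha n\ \Longrightarrow\ \text{all but $C(\alpha)n/K$ players have a vacant arm among their top $K$}.\tag{2}$$
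This holds for every $K$, and the best responses of those players also lie in their top $K$.

Put $\sigma=\lambda(1-\lambda)$, $\theta=1/80$ and $\varepsilon=\sigma/25\le1/100$. Fix an integer $R\ge\max\{32/(\theta\sigma),\,K_0(\frac12,\frac1{20},1)\}$. Two kinds of state are central.

- A state is *$a$-active* if at least $an$ restless players have priority at least $a$ at the arms they hold.
- A state is *$\zeta$-calm* if all but $\zeta n$ players are settled at arms of rank greater than $R$.

Call a DA proposal $(i,j)$ *honored* in a state if some player of priority at least $y_{ij}$ attempts $j$. Each arm $j'\succ_ij$ rejected $i$ in favor of a proposal made in an earlier round than $(i,j)$. Fix one such proposal for each $j'$, and call it a *witness* of $(i,j)$. If the witness at $j'$ is honored, then $j'$ is blocked for $i$.

### 5.2 Activity fades slowly, and its absence leads to calm

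The *profile* of a player consists of his attempt, his best response, and whether he is a holder.

**Lemma 6 (Continuity).** *For $v,\zeta>0$ there is $\kappa>0$ such that, if $V(m)\ge vn$ and $m,m'$ differ in at most $\kappa n$ attempts, then they differ in at most $\zeta n$ profiles.*

*Proof.* At most $2\kappa n$ arms have different sets of attempters. A player has the same best response in both states if his top $K$ contains none of these arms and contains an arm vacant in $m$. Holder status changes only for players who moved or who hold one of these arms in one of the states. By (2) and (M3), at most $(C(v)/K+2K\sqrt{2\kappa}+5\kappa)n$ profiles differ. Choose $K$ and then $\kappa$. ∎

**Lemma 7 (Persistence).** *For $a\in(0,1]$ there is $\phi(a)\in(0,a]$ such that the following holds for all small $\eta$. If $m_t$ is $a$-active, then with overwhelming probability $m_{t+1}$ is $\phi(a)$-active and $V(m_{t+1})\ge\phi(a)n$.*

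*Proof.* By Lemma 6 it suffices to treat the state before the adversary acts. Let $I_j$ be the set of players whose attempt or best response in $m_t$ is $j$. Their coins determine who attempts $j$ next. Each player lies in at most two of these sets. So there is a set $S$ of at least $an/2$ restless players, of priority at least $a$, whose arms have $|I_j|\le4/a$. In each count below a coin affects boundedly many events, so the bounded differences inequality applies.

The arm $j$ of a player in $S$ falls vacant if its attempters wake and the rest of $I_j$ sleeps. Hence $V(m_{t+1})\ge vn$ with $v=a\pi^{4/a}/4$. Choose $K\ge4C(v)/v$.

Suppose at least half of $S$ hold arms of rank greater than $K$. Each keeps his arm $j$ if all of $I_j$ sleeps, so at least $vn/2$ keep their arms. By (2), at least $vn/4$ of them are still restless.

Otherwise at least $an/4$ players of $S$ have best responses in their top $K$. By (M3), for a large constant $D$, at least $an/8$ of them have a best response $j'$ with $|I_{j'}|\le D$. Each of these stays restless if $I_j\cup I_{j'}$ sleeps, which has probability at least $\pi^{4/a+D}$. ∎

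**Lemma 8 (Relaxation).** *There are $\delta>0$ and $t_0$ such that, for $\eta\le\delta$ and each $t\ge t_0$, the following holds with overwhelming probability. If none of $m_{t-t_0},\dots,m_t$ is $\delta$-active, then $m_t$ is $\varepsilon/2$-calm.*

*Proof.* Let $\gamma=\varepsilon/(4R+6)$ and $\ell=\ell(\gamma)$. For $r\le\ell$, let $nf_r(u)$ count the proposals of DA round $r$ that are not honored in $m_u$. Suppose $m_u$ is not $\delta$-active. A round-$r$ proposal $(i,j)$ that is unhonored at time $u+1$ falls into one of four cases.

1. The adversary changed the attempters of $j$. There are at most $2\eta n$ such arms.
2. It was honored at time $u$ and the holder of $j$ left. That holder was restless. So either $y_{ij}<\delta$, or $j$ is one of fewer than $\delta n$ arms.
3. One of its witnesses was unhonored at time $u$. Then $i$ is adjacent in $G_\ell$ to one of at most $n\sum_{r'<r}f_{r'}(u)$ arms.
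4. It was unhonored at time $u$ and all its witnesses were honored. Then $\mathrm{BR}_i(m_u)=j$, so $i$ slept. With overwhelming probability there are at most $(\lambda f_r(u)+\delta)n$ such proposals.

By (M3),
$$f_r(u+1)\le\lambda f_r(u)+2\ell\Big(\sum_{r'<r}f_{r'}(u)\Big)^{1/2}+8\ell\sqrt\delta .$$
Since $f_r\le1$, induction on $r$ shows that the resulting bound on $f_r(t)$ tends to zero as $t_0\to\infty$ and $\delta\to0$. Choose $t_0$ and $\delta\le\gamma$ so that $\sum_rf_r(t)\le\gamma$.

By (M5), at least $(1-2\gamma)n$ holders in $m_t$ then have priority above $1-\gamma$. Fewer than $\delta n$ of them are restless. By (M3), at most $2R\gamma n$ of them hold arms of rank at most $R$. So there are at most $(2R+3)\gamma n=\varepsilon n/2$ exceptions. ∎

### 5.3 An active market cannot stay calm

We first study the unperturbed *$G$-dynamics*. Here nobody is off $G$, and an awake player moves to his best unblocked neighbor in $G$, or to $\emptyset$ if there is none. Equation (1) holds on the edges of $G$, with the product restricted to neighbors. The initial state is deterministic. We write $B_{ij}[0,t]$ for a history through time $t$.

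**Lemma 9 (Independence).** *The attempts at an arm $j$ through time $t$ are determined by its neighbors' coins through round $t$ and their offers to $j$ through time $t-1$. If the ball of radius $2T+4$ around $j$ is a tree, then the following are mutually independent: the coin sequences of the neighbors $i$ of $j$, and the histories $B_{ij'}[0,T]$ for these $i$ and their neighbors $j'\ne j$.*

*Proof.* The first claim follows from (1). More precisely, $B_{ij'}[0,t]$ is determined by the coins and offers $O_{kj'}[0,t-1]$ of the players $k$ with $y_{kj'}>y_{ij'}$. Player $i$ is not among them. Each $O_{kj'}$ is a function of variables $B_{kj''}$ with $j''\ne j'$. By induction, $B_{ij'}[0,t]$ depends only on coins of players reached from $i$ through $j'$ by nonbacktracking walks of length at most $2t$. In a tree these sets of players are disjoint and contain no neighbor of $j$. ∎

**Proposition 10.** *For $a\in(0,1]$ and any sequence $v_0\ge v_1\ge\dots>0$, there is $T$ with the following property. For the $G$-dynamics from any $a$-active state, the event*
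$$\mathcal C=\{m_t\text{ is $\varepsilon$-calm and }V(m_t)\ge v_tn\text{ for all }0\le t\le T\}$$
*has probability less than $1-1/n$.*

*Proof.* Suppose $\mathbb P(\mathcal C)\ge1-1/n$. In particular, $m_0$ is $\varepsilon$-calm and $V(m_0)\ge v_0n$. We fix $T$ last; no other constant depends on it. We ignore the vertices whose ball of radius $4T+4$ is not a tree. By (M3) and (M4), they contribute $o(n)$ to every count.

Let $\beta=1/100$. Choose $K\ge K_0(a/2,\beta,a)$ with $C(v_0)/K\le\min(a/4,\beta)$. Put
$$\gamma=\beta/(2K),\qquad\ell=\ell(\gamma),\qquad T_1=\ell+2,\qquad T_2=2T_1.$$
We will have $T>T_2$.

**Step 1: controlling one arm has constant cost.** Let $N_j$ be the set of neighbors of $j$ that attempt it at time 0 or offer to it by time $T_2$. Nobody else can attempt $j$ through time $T_2+1$.

At any time, a player's number of offers is at most the rank of his best vacant arm. By (M1), $\sum_j|N_j|\le C'n$ on $\mathcal C$, for a constant $C'$. Thus $\mathbb E\sum_j|N_j|\le(C'+1)n$. Call $j$ *light* if $\mathbb E|N_j|\le D/2$. By taking the constant $D\ge10C'$ large, we make the fraction of other arms as small as we wish. Put $w=\pi^{(D+1)T_2}/2$.

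> **(∗)** Let $j$ be light, let $i$ be a neighbor, and let $E$ be an event determined by $i$'s offers to $j$. Let $F$ concern the attempts at $j$ through time $T_2$. Suppose that, whenever $E$ holds, some choice of the neighbors' coins produces $F$, whatever the other offers are. Then $\mathbb P(F)\ge w\,\mathbb P(E)$.

Indeed, the event $|N_j\setminus\{i\}|\le D$ has probability at least $1/2$, and it is independent of $E$ by Lemma 9. Given all offers to $j$, we then need to prescribe at most $(D+1)T_2$ independent coins.

**Step 2: at least half of the arms are vacant at time $T_1$ with probability at least a constant $p_0>0$.**

Let $w_0=1$ and $w_t=w\,w_{t-1}^{\ell}$. Let $t\le\ell$, and let $(i,j)$ be a proposal from the first $t$ rounds of DA. We claim that if all arms within distance $2t$ of $j$ in $G_\ell$ are light, then
$$\mathbb P\big((i,j)\text{ is honored at time }t\big)\ge w_t.\tag{3}$$
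By induction applied to the witnesses, each arm above $j$ is blocked for $i$ at time $t-1$ with probability at least $w_{t-1}$. These events are independent, so $\mathbb P(O_{ij}(t-1)=1)\ge w_{t-1}^\ell$. Among the neighbors of $j$, wake only $i$ in round $t$. Either $i$ attempts $j$, or a higher-priority attempter stays there. Now (∗) gives (3).

Next, let $J_0$ be the set of light arms whose initial holder is restless, has priority at least $a$, and has a light best response in his top $K$. By (2) and (M3), $|J_0|\ge an/2$ for large $D$.

Take $j_0\in J_0$, with holder $h$. If all neighbors of his best response sleep through round $\ell$, that arm stays unblocked for him. So $\mathbb P(O_{hj_0}(\ell)=0)\ge w$. On that event, let all neighbors of $j_0$ sleep through round $\ell$, and wake exactly its attempters in round $\ell+1$. They all leave. Therefore every neighbor $i$ with $y_{ij_0}<a$ satisfies
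$$\mathbb P\big(B_{ij_0}(\ell)=1,\ B_{ij_0}(\ell+1)=0\big)\ge w^2.\tag{4}$$

Now consider the proposals $(i,j)$ kept by DA after round $\ell$. They form a matching. For all but $(7\beta+o(1))n$ arms $j$, such a proposal exists and has these properties.

- We have $y_{ij}>1-\gamma$ and $\mathrm{rk}_i(j)>K$. This uses (M5) and (M3).
- Some $j_0\in J_0$ has $\mathrm{rk}_i(j_0)\le K$ and $y_{ij_0}<a$. This uses (M2).
- No initial attempter of $j$ has priority above $1-\gamma$. Indeed, a holder with such a priority is unsettled, or settled at rank greater than $K$, or on an edge of $G_K$. There are at most $\varepsilon n$, $\beta n$ and $\beta n$ of these.
- All arms within distance $2\ell+2$ of $j$ in $G_\ell$ are light. This uses (M3) repeatedly, with $D$ large.

Apply (4) to $j_0$, and apply (3) to the witnesses at the other arms above $j$. By independence,
$$\mathbb P\big(O_{ij}(\ell)=1,\ O_{ij}(\ell+1)=0\big)\ge w^2w_\ell^\ell.$$
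On this event, let all neighbors of $j$ sleep through round $\ell$. Wake only $i$ in round $\ell+1$, so that he takes $j$. Wake exactly the attempters of $j$ in round $\ell+2$. Player $i$ leaves because he no longer offers, and the others leave because he blocked them. By (∗), we may take $p_0=w^3w_\ell^\ell$.

**Step 3: from arms to players.** For $s<t$, define the random variable
$$H_{ij}(s,t)=\mathbb P\big(B_{ij}(t)=0\mid B_{ij}[0,s]\big).$$
Call $i$ *$(s,t,p)$-exposed* if $H_{ij}(s,t)\ge p$ for at least $R/8$ of his top $R$ arms. Consider two assertions.

- $\mathsf P(s,t,p)$: whp at least $3n/4$ players are $(s,t,p)$-exposed.
- $\mathsf A(s,t,p)$: there are random variables $Y_j$, each determining the attempts at $j$ through time $s$, such that whp the set $J=\{j:\mathbb P(j\text{ vacant at }t\mid Y_j)\ge p\}$ has size at least $n/2$.

Step 2 proves $\mathsf A(0,T_1,p_0)$. We claim that
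$$\mathsf A(s,t,p)\Longrightarrow\mathsf P(s,t,\theta p).\tag{5}$$

Fix an edge $(i,j)$ of $G_R$, and let $Z=\{H_{ij}(s,t)<\theta p\}$. Both $Z$ and $\{j\in J\}$ are determined by $Y_j$, and a vacant arm is unblocked. Hence
$$p\,\mathbb P(Z,\ j\in J)\le\mathbb P(Z,\ B_{ij}(t)=0)\le\theta p.$$
So in expectation at most $8\theta n=n/10$ players have $R/8$ or more edges on which both events occur. When $|J|\ge n/2$, (M2) shows that all but $n/20$ players have at least $R/4$ of their top $R$ arms in $J$. The expected number of unexposed players is therefore at most $(3/20+o(1))n$.

Exposure depends only on coins within distance $2T$ in $G$. By (M4), the number of unexposed players has variance at most $n\,\mathrm{polylog}\,n$. Chebyshev's inequality gives (5).

**Step 4: from players to arms.** Let $s'=\min(s+2,t)$, and suppose that $s'=t$ or $t\le T_2$. We claim that
$$\mathsf P(s,t,p)\Longrightarrow\mathsf A(s',t+1,p'),\qquad p'=(1-\lambda)\,\lambda^{t-s+D(t-s')}\big(1-(1-p)^{R/8}\big).\tag{6}$$

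For a neighbor $i$ of $j$, let $W_{ij}$ consist of:

- the histories $B_{ij'}[0,s]$ for the neighbors $j'\succ_ij$, and $i$'s coins through round $s$;
- for every other neighbor of $j$, his offers to $j$ through time $T$ and his coins through round $s'+1$.

Let $Y_{ij}=(W_{ij},X_{ij}[0,s'])$. By (1), $W_{ij}$ determines all attempts at $j$ through time $s$. The variable $Y_{ij}$ determines them through time $s'$, and determines those of players other than $i$ through time $s'+1$.

If $i$ holds $j$ at time $s$, set $Y_j=(i,Y_{ij})$. If $j$ is vacant then, let $Y_j$ be its history of attempts through time $s'$. Since $Y_{ij}$ determines whether $i$ holds $j$ at time $s$, conditioning on $Y_j=(i,y)$ is the same as conditioning on $Y_{ij}=y$.

Call $j$ *quiet* if it has a holder $i$ at time $s$ and all of the following hold:

- $i$ is $(s,t,p)$-exposed and $\mathrm{rk}_i(j)>R$;
- $i$ attempts $j$ throughout $[s,s']$, and nobody else attempts it in $[s,s'+1]$;
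- $|N_j\setminus\{i\}|\le D$.

Whether $j$ is quiet is determined by $Y_j$.

On $\mathcal C$, all but $3\varepsilon n$ players are settled at rank greater than $R$ throughout $[s,s']$, and so keep their attempts through time $s'+1$. The remaining players attempt at most $12\varepsilon n$ arms in $[s,s'+1]$. At most $n/10$ arms have $|N_j|>D$. So whp the number of quiet arms is at least $(1-15\varepsilon-\frac14-\frac1{10})n\ge n/2$. There is also room for the ignored $o(n)$ vertices, as we may take $D\ge20C'$.

Fix a value of $Y_j$ for which $j$ is quiet, with holder $i$. Let $F$ be the event that:

- $i$ sleeps in rounds $s+1,\dots,t$ and wakes in round $t+1$;
- one of $i$'s top $R$ arms is unblocked for him at time $t$;
- all of $N_j\setminus\{i\}$ sleeps in rounds $s'+2,\dots,t+1$.

By Lemma 9, these three events are independent given $W_{ij}$. The variables $B_{ij'}(t)$ for the top $R$ arms are also conditionally independent, and they vanish with probabilities $H_{ij'}(s,t)$. Thus $\mathbb P(F\mid W_{ij})\ge p'$.

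The event $F$ implies $X_{ij}=1$ on $[s,s']$, which is the only further information in $Y_{ij}$. Conditioning on it can only raise the probability of $F$. Finally, on $F$ player $i$ leaves $j$ in round $t+1$ and nobody else has arrived. This proves (6).

**Step 5: growth.** Alternate (5) and (6), starting from $\mathsf A(0,T_1,p_0)$. The pair $(s,t)$ runs through $(2k,T_1+k)$ for $k\le T_1-1$. We obtain $\mathsf P(T_2-2,T_2-1,p_1)$ for a constant $p_1>0$.

From then on $t=s+1=s'$, and (6) gives $p'\ge\sigma\min(pR/16,1/2)$. By the choice of $R$,
$$\mathsf P(t-1,t,p)\Longrightarrow\mathsf P\big(t,t+1,\min(2p,\theta\sigma/2)\big).$$
After a bounded number of rounds we reach $p=\theta\sigma/2$. One more use of (6) gives $\mathsf A(T-1,T,\sigma/2)$, and this defines $T$. It follows that $\mathbb E\,V(m_T)\ge(1-o(1))\sigma n/4$. But $V(m_T)\le\varepsilon n=\sigma n/25$ on $\mathcal C$, a contradiction. ∎

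Concentration turns this weak estimate into an exponential one that also tolerates the adversary. Given the coins, call $(m_t)$ a *$\kappa$-orbit* if each $m_{t+1}$ differs from the CA update of $m_t$ in at most $\kappa n$ attempts.

**Lemma 11.** *For $a$ and $(v_t)$ as above, there are $T$ and $\kappa>0$ such that the following holds. Let $m_0$ be $a$-active with at most $\kappa n$ players off $G$. With overwhelming probability, no $\kappa$-orbit from $m_0$ is $\varepsilon/2$-calm with $V(m_t)\ge v_tn$ at all times $0\le t\le T$.*

*Proof.* Take $T$ from Proposition 10 for $a/2$ and $(v_t/2)$. Let $\Omega$ be the set of coin arrays that admit such an orbit. Take $\xi\in\Omega$ with orbit $(m_t)$, and let $\xi'$ differ from $\xi$ in at most $\kappa n$ coins. Let $(m'_t)$ be the $G$-dynamics driven by $\xi'$, started from $m_0$ with the attempts off $G$ replaced by $\emptyset$.

Suppose $m_t$ and $m'_t$ differ in $d_t$ profiles. By (2), only $o(n)$ best responses in $m_t$ lie outside $G$. So $m_{t+1}$ and $m'_{t+1}$ differ in at most $d_t+2\kappa n+o(n)$ attempts. Apply Lemma 6 at each time, choosing the tolerances backward from $T$. For small $\kappa$ we get $d_t\le\min(\varepsilon,a,v_T)\,n/2$ for all $t\le T$.

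Thus $m'_0$ is $a/2$-active, and $\xi'$ lies in the event $\mathcal C$ of Proposition 10. Hence a random array is at Hamming distance more than $\kappa n$ from $\Omega$ with probability more than $1/n$. The bounded differences inequality, applied to both tails of this distance over the $nT$ coins, gives
$$\mathbb P(\Omega)\,\mathbb P(\mathrm{dist}(\cdot,\Omega)>\kappa n)\le e^{-\kappa^2n/T}.$$
So $\mathbb P(\Omega)\le ne^{-\kappa^2n/T}$. ∎

### 5.4 Proof of the main theorem

**Proposition 12.** *For $a\in(0,1]$ there are $b,c,\eta>0$ with the following property. Let $m_0$ be $a$-active, with $V(m_0)\ge an$ and at most $\eta n$ players off $G$. Under any $\eta$-perturbed dynamics, with overwhelming probability, $m_t$ is $b$-active and $V(m_t)\ge bn$ for all $t\le e^{cn}$.*

*Proof.* Take $\delta$ and $t_0$ from Lemma 8. Let $a_0=\min(a,\delta)$ and $a_{t+1}=\phi(a_t)$. Take $T$ and $\kappa$ from Lemma 11, with activity $a_{t_0+1}$ and $v_t=a_{t_0+1+t}$. Put $T^*=t_0+1+T$ and $b=a_{T^*}$. Choose $\eta\le\min\{\delta,(1-\lambda)\kappa/3\}$ small enough for Lemma 7 at the levels $a_0,\dots,a_{T^*}$.

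Let $o_tn$ be the number of players off $G$ at time $t$. If $V(m_t)\ge bn$, then by (2), with overwhelming probability $o_{t+1}\le\lambda o_t+3\eta$. This recursion preserves $o_t\le\kappa$.

For small $c$, a union bound lets us assume that this estimate and the conclusions of Lemmas 7, 8 and 11 hold at all times up to $e^{cn}+T^*$, whenever their hypotheses do.

Suppose $m_\tau$ is $a_0$-active, with $V(m_\tau)\ge bn$ and $o_\tau\le\kappa$. This is true for $\tau=0$. For $1\le t\le T^*$, Lemma 7 shows that $m_{\tau+t}$ is $a_t$-active with at least $a_tn$ vacancies. In particular $o_{\tau+t}\le\kappa$.

If none of these $T^*$ states were $a_0$-active, then none would be $\delta$-active. By Lemma 8, the states at times $\tau+t_0+1,\dots,\tau+T^*$ would all be $\varepsilon/2$-calm, contradicting Lemma 11. So one of the $T^*$ states is $a_0$-active, and we repeat the argument from there. ∎

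*Proof of Theorem 3.* Whp the largest rank of a player's arm in the player-optimal stable matching is $O(\log^2n)$ (Pittel, 1992). So nobody is off $G$ before the adversary acts.

An arm is vacant at time 0 with probability $(1+o(1))\rho e^{-\rho}$. With probability $(1+o(1))\rho^2e^{-\rho}/2$, a player is sent to an arm at which he is alone, has priority at least $1/2$, and which he ranks below his top $\log n$. Both counts concentrate. By (2), all but $o(n)$ of these players are restless. By Lemma 6, for small $\eta$ the hypotheses of Proposition 12 hold with $a=\rho^2/8$ after the adversary acts. ∎

*Proof of Corollary 4.* Outside an event of probability at most $2n^2\sum_{k\ge24n}e^{-k/32}=o(1)$, all empirical means stay within $1/4$ of the truth. For $t\le e^n$ all exploration bonuses are at most $1/4$. The indices are then correctly ordered, and Theorem 3 applies with $\rho=1$.

Thus, whp over the market, the expected total reward in each round is at most $(1-b+o(1))n^2$. The players' total rank in their pessimal stable matching is whp $O(n^2/\log n)$ (Pittel, 1989). The total benchmark per round is therefore $(1-o(1))n^2$. ∎

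## 6 CA-UCB from a Cold Start

We now remove the free samples. Exploration makes more errors than Theorem 3 tolerates, so we attach a small structure to a random market to control it.

**Theorem 13.** *For every $\lambda\in(0,1)$ there are $c,C>0$ such that the following holds for all large $N$. There is a market with $N$ players, $N+1$ arms, deterministic rewards in $[1,N^C]$ and gaps at least $N^{-C}$ in which CA-UCB satisfies*
$$\sum_{t\le T}\mathbb P(m_t\text{ is unstable})\ge T/N^{C}\qquad\text{and}\qquad\max_i\underline R_i(T)\ge T$$
*for every horizon $e^{\sqrt N}\le T\le e^{cN}$.*

**The market.** Let $H=3+\lceil\log(2N)/\log(1/\lambda)\rceil$ and $n=N-H-1$. The *core* is an $n\times n$ market as in Section 5, with two further properties. Both hold whp by first and second moment calculations.

- Each arm is the first choice of at most $\log n$ players.
- There are $\Omega(n)$ disjoint pairs $(i,i')$ with a common first choice at which $i'$ has the higher priority. The second choices of these players $i$ are distinct and are nobody's first choice, and each $i$ has priority at least $1/2$ at his second choice.

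Add *chain players* $z_0,\dots,z_H$ and *chain arms* $e,h_0,\dots,h_H$. Every arm ranks $z_0\succ\dots\succ z_H$ above all core players. Player $z_0$ ranks $h_0$ first and $e$ second. For $k\ge1$, player $z_k$ ranks $h_{k-1}$ first and $h_k$ second.

The arms $h_0,\dots,h_{H-4}$ and $h_{H-1}$ are *hubs*. Core players rank the hubs above the core arms, and the other chain arms below them. All unspecified comparisons are arbitrary.

Let $\mu_{ij}=M+n(L+1-\mathrm{rk}_i(j))$, except that $z_0$ values $e$ only $g$ below $h_0$. Both $M$ and $1/g$ will be polynomial in $n$. We take $T\le e^n$. Then, apart from this one comparison, the indices of sampled arms are correctly ordered.

A *departure* is a move of $z_0$ from $h_0$ to $e$. It is *ready* if three conditions hold at that time: each $z_k$ with $k\ge1$ is at $h_k$; no core player is at any $h_k$; and $z_0$'s indices favor $h_0$ for the next $g^2T/4$ rounds.

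**Lemma 14.** *If $g\le n^{-2}$, then whp there are $\Omega(g^{-2}n^{-2})$ ready departures in $[T/2,3T/4]$.*

*Proof.* Whp nobody sleeps for $n^2$ consecutive rounds before time $T$. Player $z_0$ is never blocked, so after polynomially many rounds he pulls only $h_0$ and $e$. Let $k_e$ be his number of pulls of $e$, and let $f(t)=3\log t/(2g^2)$.

When awake, he chooses $h_0$ if $k_e\ge f(t)$. So $k_e\le f(t)+O(n^2)$, which is polynomial in $n$. For $t\ge T/4$ his bonus for $h_0$ is therefore superpolynomially small, and he chooses $e$ if $k_e\le f(t)-1/10$. Since $f$ changes by $o(1)$ over polynomially many rounds, $k_e=f(t)+O(n^2)$ on $[T/2,T]$. Each departure adds $O(n^2)$ pulls, so there are $\Omega(g^{-2}n^{-2})$ departures in $[T/2,3T/4]$.

Before such a departure, $z_0$ chose $h_0$ within the last $n^2+1$ rounds. So $k_e>f(t)+4/5$ just after it. In the next $g^2T/4$ rounds, $f$ grows by at most $3/4$, so his indices favor $h_0$ throughout.

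Once $z_0,\dots,z_{k-1}$ are at $h_0,\dots,h_{k-1}$, player $z_k$ settles at $h_k$ within $L+1$ wakings. Once all have settled, the core players leave these arms. This takes polynomial time, so every one of these departures after the first is ready. ∎

Regard a core player outside the core arms as attempting $\emptyset$. Say that a ready departure *ignites* if, $H$ rounds later, all of the following hold:

- $z_0$ is at $e$, and each $z_k$ with $k\ge1$ is at $h_{k-1}$;
- every player has sampled every arm, except possibly core players at hubs;
- the core satisfies the hypotheses of Proposition 12, for a constant $a=a(\lambda)$.

**Lemma 15.** *There is $C_1$, independent of $g$ and $M$, such that the following holds. Given the history up to a ready departure, with probability at least $n^{-C_1}$, either it ignites or a new player–arm pair is sampled within $H+2$ rounds.*

*Proof.* Count time from the departure. Consider the script in which, in each round $k=1,\dots,H$, player $z_0$ sleeps and $z_k$ wakes. It has probability at least $\pi^{2H}=n^{-O(1)}$. Under the script, $h_k$ is the only vacant chain arm at time $k$, and chain players hold the others.

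We follow the script until an opportunity arises to sample a new pair with conditional probability $n^{-O(1)}$. It suffices to show that, with probability at least $1/3$ over the unscripted coins, we meet a new sample, such an opportunity, or ignition.

If a chain player ever has an unblocked unsampled arm, wake him alone among the chain players. This has probability at least $\pi^{H+1}$ and yields a new sample. Assume that this never arises.

*Rounds $1,\dots,H-3$.* An awake core player goes to the vacant hub or to an unblocked unsampled core arm. In the second case, the winner of that arm is also awake and also chose it over the hub. So he samples it for the first time. With probability at least $1/2$, every core player wakes during these rounds. In that case, unless a new pair was sampled, all core arms are vacant at time $H-3$.

*Time $H-3$.* All hubs are blocked for core players. Suppose some core player has an unblocked unsampled arm. Wake him, and let the chain players sleep, together with the at most $\log n$ other players whose first core choice is the arm he selects. Whoever wins that arm had not sampled it. So we may assume that all core players have sampled all core arms and $h_{H-3}$.

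*The remaining arms.* Suppose that at time $H-2$ or $H$ some core player has not sampled the vacant chain arm. Wake him and let the chain players sleep. This yields a new sample, because players who have sampled that arm prefer an unblocked core arm. If at time $H$ the only remaining omission involves $e$, first wake $z_0$ to vacate $e$, and then argue in the same way.

*Ignition.* In the remaining case the sampling condition holds. The core follows the CA dynamics from the empty state in rounds $H-2$ and $H-1$. In round $H$, every awake core player leaves for the hub $h_{H-1}$.

For each pair $(i,i')$ in the definition of the core, if $i'$ wakes in round $H-2$ and $i$ wakes in round $H-1$, then $i$ attempts his second core choice. So whp, at time $H-1$, there are $\Omega(n)$ holders with priority at least $1/2$ who are not at their first core choice. By (M3), for a large constant $D$, at least half of them have a first core choice with at most $D$ attempters. Such a holder is restless at time $H$ if he sleeps and those attempters wake. By Chebyshev's inequality, this happens whp to $\Omega(n)$ of them.

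Whp there are $\Omega(n)$ vacant core arms at times $H-2$ and $H$. By (2), only $o(n)$ players are off $G$. So the departure ignites. ∎

*Proof of Theorem 13.* Choose $g$ so that Lemma 14 gives at least $n^{C_1+3}$ ready departures. By Lemma 15, whp more than $NL$ of them ignite or yield a new sample. There are only $NL$ pairs to sample, so one of them ignites.

From the first ignition until the next departure, $z_k$ leaves $h_{k-1}$ only after $z_{k-1}$ has returned there. Hence chain players hold every hub and avoid the core, and the core follows the CA dynamics exactly. Take $c$ small enough for Proposition 12 to cover the horizon. Then whp at least $bn$ core players are unmatched in each of $g^2T/5$ consecutive rounds before time $T$. This proves the first bound.

A player's regret in a round is at least $M$ when he is unmatched, and it is always at least $-nL$. So the average regret of the core players is at least $bMg^2T/6-nLT$. This exceeds $T$ for a suitable polynomial $M$. ∎

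## 7 Related Work

Bandit learning in matching markets was introduced by Das and Kamenica (2005), and Liu et al. (2020) gave the first regret guarantees. Kong et al. (2022) combined the conflict-avoiding rule with Thompson sampling. Algorithms that organize exploration and then run deferred acceptance achieve polynomial dependence on the market size (Zhang et al., 2022; Kong and Li, 2023; Kong et al., 2024). Chen et al. (2026) coordinate deferred acceptance without a common clock. Learning without such protocols is studied by Maheshwari et al. (2022) and by Etesami and Srikant (2024). Theorem 13 gives an exponential separation between CA-UCB and the algorithms based on deferred acceptance.

For known preferences, Roth and Vande Vate (1990) proved that resolving random blocking pairs leads to stability. The closest earlier results to ours are those of Ackermann et al. (2011) and Rudov (2024). The former construct markets in which random better and best responses take exponential time. The latter proves exponential fragility for a broad class of dynamics, in markets augmented with specially chosen agents, and reports slow convergence in simulations of random markets. The idea that a small perturbation of a stable matching can cause a long excursion is his. Both papers compare the dynamics with a random walk biased away from stability. We know of no earlier superpolynomial lower bound for one-sided best responses in uniformly random markets, or for CA-UCB.

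Several of our ingredients are standard. Vacancy chains were studied by Blum et al. (1997). The coupon-collector view of DA is due to Wilson (1972). Recursions on locally tree-like graphs follow Aldous and Steele (2004), and Lemma 11 uses the usual blowing-up consequence of bounded differences (McDiarmid, 1989). Ashlagi et al. (2017) showed that imbalance strongly affects the stable matchings of random markets.

## 8 Discussion

**Why small simulations look fast.** Instability needs each arm to be wanted by many players who hold other arms. In the player-optimal stable matching that number grows only like $\log n$. Our constants are also very small, so the theorems do not conflict with fast convergence at $n\le20$. They show that this behavior does not extend to large markets.

**Random delays.** Delays guarantee that cycles are eventually broken. No fixed delay probability makes this fast in a balanced random market.

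**Conclusion and open questions.** The exponential factor in the regret of CA-UCB is necessary, and the coordination failure behind it occurs in almost every balanced market. Three questions remain.

1. *Cold start in a purely random market.* Corollary 4 uses free samples, and Theorem 13 uses $O(\log N)$ designed players and arms. We have not proved a lower bound that avoids both.
2. *The threshold.* Is there a critical ratio $L/N$, depending on $\lambda$, between the regimes of Theorems 2 and 3?
3. *Sequential updates.* Our growth argument needs many players to respond to a vacancy at once. It does not cover the limit in which one player moves at a time.

## Appendix A: Proof of Lemma 5

**(M1)** For fixed $J$, the summands are independent and dominated by geometric variables of mean $1/\alpha$. For large $C$, their sum exceeds $Cn$ with probability at most $4^{-n}$. Take a union bound over $J$.

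**(M2)** For fixed $J$ and $i$, the count has mean at least $\alpha\gamma K$ and variance at most its mean. So $i$ fails with probability at most $4/(\alpha\gamma K)$, independently across players. A union bound over $J$ and the failing set gives $4^n(4/(\alpha\gamma K))^{\beta n}$, which tends to zero for large $K$.

**(M3)** Arm degrees in $G_K$ are $\mathrm{Bin}(n,K/n)$. The sum of their squares has mean at most $2K^2n$ and variance $O(n)$, so whp it is at most $4K^2n$. The Cauchy–Schwarz inequality gives the first claim. The second is the law of large numbers.

**(M4)** The degree bound follows from the Chernoff bound. For fixed $k$, any given $k$ edges are all present with probability $O((\log^3n/n)^k)$. So the expected number of cycles of bounded length is polylogarithmic. Whp, so is the number of vertices within bounded distance of them.

**(M5)** Let $Q=\lceil4/\gamma^2\rceil$ and $\ell=\lceil Qe^{2Q}\rceil$. Expose the proposals of the first $\ell$ rounds one at a time. Each goes to a uniform arm among at least $n-\ell$ arms not yet tried by its proposer, and has a fresh uniform priority.

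If $U$ arms have had no proposal, the next proposal reaches one of them with probability at most $U/(n-\ell)$. By comparison with coupon collecting, whp $U\ge e^{-2Q}n$ as long as at most $Qn$ proposals have been made. The number of proposals in a round equals the value of $U$ at its start. So whp the first $\ell$ rounds contain at least $Qn$ proposals.

While more than $\gamma n$ arms lack a proposal of priority above $1-\gamma$, each proposal supplies one to such an arm with probability at least $\gamma^2/2$. If this lasted for $Qn$ proposals, there would whp be more than $n$ successes, which is impossible. ∎
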